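# Enumerating maximal consistent closed sets in modular and in biatomic atomistic closure systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem MCCEnum asks for the maximal closed sets of an implicational base that contain no edge of a given graph. Nourine and Vilmin solved it in time $N^{O(\log^3 N)}$ for biatomic atomistic closure systems whose minimal generators are independent, and hence for atomistic modular ones. Here $N$ is the input size plus the number of solutions. We remove the independence condition: time $N^{O(\log n)}$ suffices for all biatomic atomistic closure systems on $n$ elements. For standard modular closure systems, atomistic or not, we obtain time $N^{O(\log n/\log\log n)}$, and incremental-polynomial time when intervals of length two have bounded size. The latter case includes the projective spaces over any fixed finite field, whose Carathéodory number is unbounded. Under the Exponential Time Hypothesis, the size restriction cannot be dropped: MCCEnum has no $N^{o(\sqrt{\log N/\log\log N})}$-time algorithm on projective spaces over arbitrary finite fields.

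## 1 Introduction

This paper deals with closure systems given by an implicational base, together with a graph of inconsistent pairs of elements. The task, called MCCEnum, is to list the inclusion-wise maximal closed sets that contain no inconsistent pair. We write $n$ for the number of elements, and $N$ for the size of the input plus the number of solutions. As in [18], closure systems are standard, so that elements correspond to join-irreducible closed sets.

Consistent closed sets serve to represent minimizers of $k$-submodular functions [11] and modular semilattices [10]. When all premises are singletons, the maximal ones can be listed with polynomial delay [11, 13]. If forbidden sets of any size are allowed in place of pairs, one obtains lattice dualization. That problem is quasi-polynomial for Boolean and distributive lattices [6, 7], but has no output-polynomial algorithm for general implicational bases unless $\mathsf P=\mathsf{NP}$ [4].

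The closest earlier work is that of Nourine and Vilmin [18], who introduced MCCEnum. They showed that it has no output-polynomial algorithm unless $\mathsf P=\mathsf{NP}$, and gave an incremental-polynomial algorithm for bounded Carathéodory number [18, Theorem 3]. For biatomic atomistic closure systems *in which every minimal generator is independent*, they proved that the Carathéodory number is logarithmic and derived the time bound $N^{O(\log^3N)}$ [18, Theorems 4 and 5]. Their principal application is to atomistic modular lattices, for which they obtain neither a polynomial algorithm nor a lower bound.

Two recent developments are also relevant. Kobayashi, Kurita and Wasa [14] proved that hypergraph dualization has no output-polynomial algorithm under the Exponential Time Hypothesis (ETH), and Mary [17] derived lower bounds for hypergraphs of bounded rank. These results use forbidden sets with more than two elements; with pairs only, the Boolean case has polynomial delay. Bernasconi et al. [2] study the maximal subspaces contained in a given set of vectors. They list them by adding a maximality test to an enumeration of all such subspaces.

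We improve Theorem 5 of [18] in both its hypotheses and its running time, and show that polynomial time is out of reach under ETH.

1. MCCEnum can be solved in time $N^{O(\log n)}$ in **all** biatomic atomistic closure systems (Theorem 4). Under the independence condition, this exponent could also be obtained by combining [18] with the algorithm of Eiter and Gottlob [5]. The new point is that the condition is unnecessary.
2. It can be solved in time $N^{O(\log n/\log\log n)}$ in **all** modular closure systems. If intervals of length two have at most $q+1$ inner elements, for a fixed $q$, it can be solved in **incremental-polynomial** time, and in total time $N^{O(q^2)}$ (Theorem 5).
3. Under ETH, it cannot be solved in time $N^{o(\sqrt{\log N/\log\log N})}$ in finite projective spaces, which are atomistic modular. Over a fixed large field $\mathbb F_q$, the exponent must be $\Omega(q/\log q)$ (Theorem 1).

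All these upper bounds come from one algorithm. Its exponent is governed by a parameter that we call the cover number. This parameter is at most twice the Carathéodory number plus one, and it can remain bounded when the Carathéodory number does not. Thus we also strictly extend Theorem 3 of [18].

Section 2 fixes the notation and Section 3 proves the lower bounds. Section 4 presents the cover number and the algorithm. Sections 5 and 6 treat biatomic atomistic and modular closure systems respectively. Section 7 lists the gaps that remain.

## 2 Preliminaries

All ground sets and lattices are finite, and logarithms are in base 2 unless indicated. A *closure system* over $X$ is a family $\mathcal F\subseteq 2^X$ that contains $X$ and is stable under intersection. Its members are the *closed sets*, and $\phi(Y)$ is the least closed set containing $Y$. The family $\mathcal F$ is a lattice, with join $F_1\vee F_2=\phi(F_1\cup F_2)$. We put $n=|X|$.

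Throughout, $\mathcal F$ is *standard*: $\phi(\emptyset)=\emptyset$, and $\phi(x)\setminus\{x\}$ is closed for every $x\in X$. In particular, $\phi(x)\setminus\{x\}$ is the only lower cover of $\phi(x)$.

A *minimal generator* of $x$ is an inclusion-wise minimal set $A$ with $x\in\phi(A)$. The *Carathéodory number* $\mathrm c(\mathcal F)$ is the largest size of a minimal generator. The system is *atomistic* if all singletons are closed. It is *modular* if $F_1\vee(F_2\cap F_3)=(F_1\vee F_2)\cap F_3$ for all closed sets with $F_1\subseteq F_3$.

The *projective space* of $V=\mathbb F_q^d$ is the following closure system. Its elements, the *points*, are the one-dimensional subspaces $\langle v\rangle$ of $V$. Its closed sets are the subspaces of $V$, identified with their sets of points. It is atomistic and modular, and its Carathéodory number is $d$.

An *implicational base* of $\mathcal F$ is a set $\Sigma$ of implications $A\to B$ such that $F$ is closed exactly when $A\subseteq F$ entails $B\subseteq F$ for each of them. Given $\Sigma$, closures can be computed in polynomial time. A projective space has the base consisting of all $\{a,b\}\to\{c\}$ with $a,b,c$ distinct collinear points.

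A *consistency-graph* is a graph $G_c$ on $X$, whose edges are the *inconsistent pairs*. A set is *consistent* if it contains no such pair.

> **MCCEnum**
>
> **Input:** A set $X$, an implicational base $\Sigma$ over $X$, and a consistency-graph $G_c$.
>
> **Output:** The family $\mathsf{maxCC}(\Sigma,G_c)$ of maximal consistent closed sets, called *solutions*.

We write $L$ for the input size and $N=L+|\mathsf{maxCC}(\Sigma,G_c)|$. An algorithm is *output-polynomial* if it runs in time $N^{O(1)}$. It has *incremental time* $f(L,i)$ if, having output $i$ solutions, it outputs another or halts within $f(L,i)$ steps. It is *incremental-polynomial* if $f$ is a polynomial. The definition in [18] also requires halting in time $\mathrm{poly}(L)$ after the last output, which is achieved by always holding back one solution. Membership of $\mathcal F$ in the class under consideration is a promise.

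We use ETH through the following known consequence of the sparsification lemma and of linear-size reductions to colouring [8, 12]; see also [3].

> Under ETH, there is $\delta>0$ such that 3-colourability of graphs with $h$ vertices and maximum degree at most four cannot be decided in time $O(2^{\delta h})$.

## 3 Projective spaces given by implicational bases

In this section we prove the lower bounds. We encode the assignments of a constraint system as graphs of linear maps, in such a way that an unsatisfiable system yields few solutions.

A *constraint system over $\mathbb F_q$* consists of:

- a non-empty graph $\Gamma$ without isolated vertices, whose vertices are called *variables*;
- a **proper** subset $D$ of $\mathbb F_q$;
- a relation $R_{ij}\subseteq D\times D$ for each edge $ij$ of $\Gamma$, where $R_{ji}$ is the converse of $R_{ij}$.

It is *satisfiable* if there are values $\alpha_j\in D$ with $(\alpha_i,\alpha_j)\in R_{ij}$ for every edge $ij$.

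A *$(k,m,t)$-placement* gives each variable $j$ a non-zero vector $p_j\in\mathbb F_q^k$ and an index $\iota(j)\in\{1,\dots,m\}$, subject to three conditions.

- **(P1)** If $ij$ is an edge, then $p_i$ and $p_j$ are not proportional.
- **(P2)** For each index, the vectors of the variables with that index form a linearly independent family.
- **(P3)** For each proper subspace $P$ of $\mathbb F_q^k$, we have $|J(P)|\le t$, where $J(P)$ is the set of ends of the edges $ij$ with $p_i,p_j\in P$.

It suffices to check (P3) on hyperplanes.

From these data we build an instance of MCCEnum on the projective space of $V=\mathbb F_q^k\times\mathbb F_q^m$. For each edge $ij$ and all $y,y'\in\mathbb F_q^m$ such that
$$(y_{\iota(i)},\,y'_{\iota(j)})\notin R_{ij},$$
we declare the points $\langle(p_i,y)\rangle$ and $\langle(p_j,y')\rangle$ inconsistent. They are distinct by (P1). Let $\pi\colon V\to\mathbb F_q^k$ be the first projection.

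**Lemma 1.** *The constraint system is satisfiable if and only if some solution $W$ has $\pi(W)=\mathbb F_q^k$. If it is unsatisfiable, there are at most $q^{k^2+kt}$ solutions.*

*Proof.* Let $W$ be a consistent subspace and $P=\pi(W)$. For $j\in J(P)$, the set
$$\{y_{\iota(j)} : (p_j,y)\in W\}$$
is a coset of the subspace $\{y_{\iota(j)}:(0,y)\in W\}$ of $\mathbb F_q$. It is therefore a singleton or all of $\mathbb F_q$. The variable $j$ has a neighbour $i$ for which $W$ contains a vector $(p_i,y')$, so consistency forces this coset to lie in $D$. As $D\ne\mathbb F_q$, the coset is a singleton $\{\alpha_j\}$. We obtain two facts.

- (a) Every $(0,y)\in W$ has $y_{\iota(j)}=0$ for all $j\in J(P)$.
- (b) We have $(\alpha_i,\alpha_j)\in R_{ij}$ for every edge $ij$ with $p_i,p_j\in P$.

If $P=\mathbb F_q^k$, then $J(P)$ contains all variables, and the system is satisfiable by (b).

Conversely, let $(\beta_j)$ be a satisfying assignment. By (P2), we can choose, one coordinate at a time, a linear map $f\colon\mathbb F_q^k\to\mathbb F_q^m$ with $f(p_j)_{\iota(j)}=\beta_j$ for every $j$. The graph of $f$ is consistent, and any solution containing it projects onto $\mathbb F_q^k$.

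Now suppose that the system is unsatisfiable, and let $W$ be a solution. Then $P$ is proper, so $C=\iota(J(P))$ has at most $t$ elements. Put
$$Y=\{(0,y): y_c=0\text{ for all }c\in C\}.$$

We claim that $W+Y$ is consistent. Suppose it contains $(p_i,y)$ and $(p_j,y')$ for an edge $ij$. Then $p_i,p_j\in P$, so $\iota(i),\iota(j)\in C$. Adding vectors of $Y$ does not change these coordinates. Hence $(y_{\iota(i)},y'_{\iota(j)})=(\alpha_i,\alpha_j)$, which lies in $R_{ij}$ by (b). This proves the claim.

By maximality $Y\subseteq W$, and (a) gives $W\cap\ker\pi=Y$. Thus $W/Y$ is the graph of a linear map $P\to\mathbb F_q^C$. Since $C$ and $Y$ depend only on $P$, the solution $W$ is determined by $P$ and this map. There are at most $q^{k^2}$ choices for $P$ and at most $q^{kt}$ for the map. ∎

We turn enumeration into decision by the usual device of stopping the algorithm after a prescribed time. By (P2) there are at most $km$ variables, so the instance can be built in time $q^{O(k+m)}$. By Lemma 1, there is an absolute constant $\gamma$ such that
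$$N_0=q^{\gamma(k^2+kt+m)}\tag{1}$$
bounds the construction time, and also bounds $N$ when the system is unsatisfiable.

Suppose an algorithm solves MCCEnum within an explicit non-decreasing time bound $T(N)$, and run it for $T(N_0)$ steps. If it has not halted, the system is satisfiable. If it has, we look in its output for a solution projecting onto $\mathbb F_q^k$. Satisfiability is therefore decided in time
$$(N_0+T(N_0))^{O(1)},\tag{2}$$
with an absolute constant in the exponent. It remains to find good placements.

**Theorem 1.** *Assume ETH. There is $\varepsilon>0$ such that:*

1. *MCCEnum cannot be solved in time $O\big(N^{\varepsilon\sqrt{\log N/\log\log N}}\big)$ on the class of all projective spaces over finite fields;*
2. *for every sufficiently large prime power $q$, it cannot be solved in time $O(N^{\varepsilon q/\log q})$ on projective spaces over $\mathbb F_q$.*

*Proof.* Let $G$ be a graph with $h$ vertices, maximum degree at most four and, without loss of generality, no isolated vertex.

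*First statement.* We group the vertices of $G$, as in [16]. Let $k\ge3$ be least with $k^3\lfloor\log_3k\rfloor\ge h$, so that $k^3\log k=\Theta(h)$. Choose a prime $q$ with $k^3\le q\le 2k^3$. Split the vertices into $k^3$ possibly empty groups of size at most $\lfloor\log_3k\rfloor$.

The groups are the variables, and $\Gamma$ is complete. Each group has at most $k$ assignments of three colours, which we encode in a set $D\subsetneq\mathbb F_q$ of size $k$. The relation $R_{ij}$ consists of the pairs that encode a proper colouring of the union of groups $i$ and $j$. The system is satisfiable exactly when $G$ is 3-colourable.

Take distinct elements $a_j\in\mathbb F_q$ and put $p_j=(1,a_j,\dots,a_j^{k-1})$. Any $k$ of these vectors are independent, so a hyperplane contains fewer than $k$ of them. Giving each of $k^2$ indices to $k$ variables yields a $(k,k^2,k)$-placement. By (1), $\log N_0=\Theta(k^2\log k)$, and so $\sqrt{\log N_0/\log\log N_0}=O(k)$.

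By (2), an algorithm with the stated running time decides 3-colourability in time
$$2^{O(k^2\log k)+O(\varepsilon k^3\log k)}=2^{o(h)+O(\varepsilon h)}.$$
This contradicts ETH when $\varepsilon$ is small enough.

*Second statement.* Fix a prime power $q\ge7$. We write $O_q(1)$ for quantities bounded in terms of $q$ alone; all other implicit constants are absolute.

The variables are now the $h$ vertices and the at most $2h$ edges of $G$, and $\Gamma$ is the incidence graph. A vertex variable takes one of three colours. An edge variable takes one of the six proper colourings of its two ends. The relations require agreement. A set $D$ of size six suffices, and the system is satisfiable exactly when $G$ is 3-colourable.

Let $k=q$. Let $\Pi$ contain one non-zero vector from each one-dimensional subspace of $\mathbb F_q^k$. Then $|\Pi|=O_q(1)$, and a hyperplane contains fewer than $|\Pi|/q$ vectors of $\Pi$. We choose the vectors of the variables in two steps.

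- Distribute the vertices of $G$ over $\Pi$ as evenly as possible.
- Sort the edges of $G$ into $O_q(1)$ classes according to the set $\{a,b\}$ of vectors given to their ends, where $a=b$ is allowed. Distribute each class as evenly as possible over $\Pi\setminus\{a,b\}$.

Condition (P1) holds. Let $H$ be a hyperplane. It receives at most $h/q+O_q(1)$ vertices. Since $|\Pi|-2\ge|\Pi|/2$, it receives at most $2e/q+O_q(1)$ members of a class of $e$ edges. In total, $H$ receives at most $5h/q+O_q(1)$ variables.

The edges of $G$ with an end placed in $H$ form a union of classes, and there are at most $4h/q+O_q(1)$ such edges. Hence at most $8h/q^2+O_q(1)$ of them are themselves placed in $H$. Every member of $J(H)$ is one of these latter edges or an end of one. So (P3) holds with
$$t=24h/q^2+O_q(1).$$

We now assign indices. While the vectors of the variables without an index span $\mathbb F_q^k$, choose $k$ of these variables whose vectors form a basis, and give them a common new index. The vectors of the remaining variables lie in a hyperplane, and we give each of these variables its own index. Condition (P2) holds with
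$$m\le 3h/k+5h/q+O_q(1)=8h/q+O_q(1).$$

Thus $k^2+kt+m\le32h/q+O_q(1)$, and $\log N_0=O(h\log q/q)+O_q(1)$. By (2), an algorithm with the stated running time decides 3-colourability in time $2^{O(h\log q/q)+O(\varepsilon h)}$, up to a factor independent of $h$. This contradicts ETH when $\varepsilon$ is small enough and $q$ is large enough. ∎

*Remark 1.* The meet-irreducible closed sets of a projective space are its $n$ hyperplanes, and they can be listed in polynomial time. So Theorem 1 also holds when the meet-irreducibles are given in addition to, or instead of, the base. Hardness for this representation is asked about in the conclusion of [18].

## 4 Covers with bounded size

The algorithms of [18] begin by listing the *keys*, that is, the minimal sets whose closure is inconsistent. This step already takes superpolynomial time on very simple modular instances.

*Example 1.* In the projective space of $\mathbb F_2^d$, with $d\ge2$, let one point $x$ be inconsistent with all others. The solutions are $\{x\}$ and the $2^{d-1}$ hyperplanes avoiding $x$. On the other hand, every basis whose sum is $x$ is a key, so there are $2^{\Omega(d^2)}=n^{\Omega(\log n)}$ keys.

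We avoid keys, and obtain each new solution from an intersection of a few known ones. The next definition isolates what is needed for this.

**Definition 1.** Let $W\in\mathcal F$ and $s\ge1$. An *$s$-cover* of $W$ consists of a set $A\subseteq W$ with $|A|\le s$ and closed sets $W_1,\dots,W_\ell\subsetneq W$ with $1\le\ell\le s$. With $W_0=W_1\cap\dots\cap W_\ell$, they must satisfy:

- **(C1)** $W=\phi(W_0\cup A)$;
- **(C2)** for every closed set $U\supseteq W_0$ and all $x,y\in U\vee W$, there is $j\in\{1,\dots,\ell\}$ with $x,y\in U\vee W_j$.

The *cover number* $\mathrm{cov}(\mathcal F)$ is the least $s\ge1$ such that every closed set is the closure of at most $s$ elements or has an $s$-cover.

Given a family $\mathcal B$ of solutions, we call a set *new* if it is closed, consistent, and contained in no member of $\mathcal B$. A new set exists exactly when some solution is missing from $\mathcal B$.

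**Lemma 2.** *Suppose $\mathrm{cov}(\mathcal F)\le s$. If a new set exists, then there is one of the form*
$$\phi(A)\qquad\text{or}\qquad\phi\big(A\cup(B_1\cap\dots\cap B_\ell)\big),$$
*where $|A|\le s$, $1\le \ell\le s$ and $B_1,\dots,B_\ell\in\mathcal B$.*

*Proof.* Let $W$ be an inclusion-wise minimal new set. If $W$ is the closure of at most $s$ elements, we are done. Otherwise, take an $s$-cover $A,W_1,\dots,W_\ell$ of $W$. Each $W_j$ is closed and consistent but not new, so it lies in some $B_j\in\mathcal B$.

Put $U=B_1\cap\dots\cap B_\ell$ and $Z=\phi(A\cup U)$. Since $U\supseteq W_0$, condition (C1) gives $Z=U\vee W$. In particular $Z$ contains $W$, so it lies in no member of $\mathcal B$. By (C2), any two elements of $Z$ belong to some $U\vee W_j$, which is a subset of the consistent set $B_j$. Hence $Z$ is consistent, and therefore new. ∎

The covers appear only in the analysis, and the algorithm never has to compute them.

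**Theorem 2.** *Given an integer $s\ge\mathrm{cov}(\mathcal F)$, MCCEnum can be solved in incremental time $(n+1)^s(i+1)^s\,\mathrm{poly}(L)$, and hence in total time $N^{O(s)}$.*

*Proof.* Let $\mathcal B$ be the family of the $i$ solutions found so far. There are at most $(n+1)^s(i+1)^s$ candidates in Lemma 2. Candidates are tested for consistency in time $\mathrm{poly}(L)$.

Each consistent candidate $Z$ is extended to a solution as follows: scan the elements $x\in X$, and replace $Z$ by $\phi(Z\cup\{x\})$ whenever this set is consistent. The result is maximal, because a rejected element cannot become acceptable as $Z$ grows. Keeping $\mathcal B$ in a trie, we test in time $\mathrm{poly}(L)$ whether the result belongs to $\mathcal B$.

If it does not, we output it and add it to $\mathcal B$. A new candidate always extends to a solution outside $\mathcal B$. So if every candidate fails, Lemma 2 shows that $\mathcal B$ is complete, and we halt. ∎

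The next proposition shows that Theorem 2 contains Theorem 3 of [18]. Its proof adapts to closure systems the conformality argument of Berge and Duchet [1], which Eiter and Gottlob [5] used for hypergraphs of bounded rank.

**Proposition 1.** *Every closure system satisfies $\mathrm{cov}(\mathcal F)\le2\,\mathrm c(\mathcal F)+1$.*

*Proof.* Let $s=2\,\mathrm c(\mathcal F)+1$, and let $W$ be a closed set that is not the closure of at most $s$ elements. Choose an inclusion-wise minimal set $K$ with $\phi(K)=W$, and a subset $A=\{a_1,\dots,a_s\}$ of $K$ of size $s$. The sets $W_j=\phi(K\setminus\{a_j\})$ are proper subsets of $W$. Their intersection $W_0$ contains $K\setminus A$, which gives (C1).

Let $U\supseteq W_0$ be closed, and let $x,y\in U\vee W=\phi(U\cup A)$. There is a set $Y\subseteq U\cup A$ with $|Y|\le s-1$ and $x,y\in\phi(Y)$. Some $a_j$ is not in $Y$. Then $Y\subseteq U\cup W_j$, so $x,y\in U\vee W_j$. ∎

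## 5 Biatomic atomistic closure systems

An atomistic closure system is *biatomic* if it has the following property.

- **(B)** For all non-empty closed sets $F_1,F_2$ and every $x\in F_1\vee F_2$, there are $x_1\in F_1$ and $x_2\in F_2$ with $x\in\phi(\{x_1,x_2\})$.

Nourine and Vilmin [18] bound the Carathéodory number by attaching an element of $X$ to each non-empty subset of a minimal generator $A$. To make these elements distinct, they assume that $A$ is *independent*: $\phi(S)\cap\phi(T)=\phi(S\cap T)$ for all $S,T\subseteq A$.

We keep their counting scheme, but choose the element attached to $S$ together with a partner in $\phi(A\setminus S)$. Distinctness then follows from a fooling-set argument of the kind used in communication complexity [15].

**Lemma 3.** *Suppose $\mathcal F$ satisfies (B), and let $A$ be a minimal generator of $x$. For every non-empty $S\subseteq A$, there is $z_S\in X$ such that, for all $T\subseteq A$,*
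$$z_S\in\phi(T)\iff S\subseteq T.$$

*Proof.* For $S=A$, take $z_A=x$. Otherwise, apply (B) to $\phi(S)$ and $\phi(A\setminus S)$. This gives $z_S\in\phi(S)$ and $z'\in\phi(A\setminus S)$ with $x\in\phi(\{z_S,z'\})$.

If $S\subseteq T$, then $z_S\in\phi(T)$. Conversely, suppose $z_S\in\phi(T)$. Then $\phi(T\cup(A\setminus S))$ contains both $z_S$ and $z'$, and hence contains $x$. The minimality of $A$ forces $T\cup(A\setminus S)=A$, that is, $S\subseteq T$. ∎

**Theorem 3.** *Every closure system satisfying (B), and in particular every biatomic atomistic one, has $\mathrm c(\mathcal F)\le\log(n+1)$.*

*Proof.* Let $A$ be a minimal generator. If $z_S=z_T$ in Lemma 3, then $S\subseteq T$ and $T\subseteq S$. The elements $z_S$ are therefore distinct, and $2^{|A|}-1\le n$. ∎

Equality holds for projective spaces over $\mathbb F_2$. Together with the previous section, this bound removes the independence condition from Theorem 5 of [18].

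**Theorem 4.** *In closure systems satisfying (B), and in particular in all biatomic atomistic closure systems, MCCEnum can be solved in incremental time $(n+i)^{O(\log n)}\,\mathrm{poly}(L)$ and in total time $N^{O(\log n)}$.*

*Proof.* By Proposition 1 and Theorem 3, we may apply Theorem 2 with $s=2\lfloor\log(n+1)\rfloor+1$. ∎

## 6 Modular closure systems

In modular closure systems the cover number can be much smaller than the Carathéodory number. The reason is that a cover can be found inside an interval of length three. We do not assume atomisticity in this section.

We use the following classical facts on finite modular lattices; see [9, Chapter V].

- **(M1)** The map $Y\mapsto U\vee Y$ is an isomorphism from $[U\cap W,W]$ onto $[U,U\vee W]$. All maximal chains of an interval have the same length.
- **(M2)** A finite modular lattice is complemented if and only if its bottom is the meet of its co-atoms. Intervals of a complemented modular lattice are complemented.
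- **(M3)** A finite complemented modular lattice is a direct product of factors, each of which has length one or two, or is a non-degenerate projective geometry of length $\rho\ge3$. Such a geometry has an *order* $p\ge2$. It has $1+p+\dots+p^{\rho-1}$ atoms, its intervals of length two have $p+1$ inner elements, and its intervals of length three have $p^2+p+1$ co-atoms.

Here the *inner elements* of an interval are those other than its two ends. We call an interval *projective* if it is isomorphic to a non-degenerate projective geometry of length at least three.

**Lemma 4.** *Let $\mathcal F$ be modular, and let $[U,Z]$ be a complemented interval. For all $x,y\in Z$, the interval $[U,\phi(U\cup\{x,y\})]$ has length at most two.*

*Proof.* Let $x\in Z\setminus U$. The interval $[U,U\vee\phi(x)]$ is complemented by (M2), and isomorphic to $[U\cap\phi(x),\phi(x)]$ by (M1). Since $\mathcal F$ is standard, the latter interval has a single co-atom, namely $\phi(x)\setminus\{x\}$. By (M2), this co-atom is its bottom. So both intervals have length one.

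Thus, for any $x\in Z$, the set $U'=\phi(U\cup\{x\})$ equals or covers $U$. Applying the same argument to $y$ and the complemented interval $[U',Z]$ completes the proof. ∎

**Lemma 5.** *Let $\mathcal F$ be modular. If $[W_0,W]$ is a complemented interval of length three with co-atoms $W_1,\dots,W_\ell$, then $W$ has a $\max(3,\ell)$-cover.*

*Proof.* By (M2), $W_0=W_1\cap\dots\cap W_\ell$. Take a maximal chain from $W_0$ to $W$, and form $A$ by choosing one element in each of its three successive differences. Then (C1) holds.

For (C2), let $U\supseteq W_0$ be closed and let $x,y\in Z=U\vee W$.

Suppose first that $U\cap W\ne W_0$. Then some co-atom $W_j$ does not contain $U\cap W$, so $(U\cap W)\vee W_j=W$. It follows that $U\vee W_j=Z$, which contains $x$ and $y$.

Suppose now that $U\cap W=W_0$. By (M1), the interval $[U,Z]$ is complemented of length three, and its co-atoms are the sets $U\vee W_j$. By Lemma 4, $\phi(U\cup\{x,y\})\neq Z$. This set is therefore contained in one of these co-atoms. ∎

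We next show that a closed set either has a small interval of this kind directly below it, or is generated by few elements.

**Lemma 6.** *Let $\mathcal F$ be modular, and let $q,r\ge2$ be integers. If every projective interval of $\mathcal F$ has order at most $q$ or length at most $r$, then*
$$\mathrm{cov}(\mathcal F)\le\max(q^2+q+1,\;2r).$$

*Proof.* The empty set is its own closure, so let $W$ be a non-empty closed set. Let $W^-$ be the intersection of its lower covers. By (M2), the interval $I=[W^-,W]$ is complemented. Decompose it as in (M3). Each factor is isomorphic to an interval of $\mathcal F$ with top $W$.

If $I$ has at least three factors, choose a co-atom in three of them and the top in all others. This defines an element $W_0$ such that $[W_0,W]$ is Boolean of length three. Lemma 5 gives a 3-cover of $W$.

If some factor is projective of order $p\le q$, there is a complemented interval $[W_0,W]$ of length three with $p^2+p+1$ co-atoms. Lemma 5 gives a $(q^2+q+1)$-cover of $W$.

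In the remaining case, $I$ has at most two factors, each of length at most $r$. So $I$ has length at most $2r$. Choosing elements along a maximal chain gives a set $A\subseteq W$ with $|A|\le2r$ and $W=\phi(W^-\cup A)$. If $\phi(A)$ were a proper subset of $W$, some lower cover of $W$ would contain both $A$ and $W^-$, which is impossible. Hence $W=\phi(A)$. ∎

**Theorem 5.** *Consider MCCEnum on standard modular closure systems.*

1. *Let $q\ge2$ be an integer. If every interval of length two has at most $q+1$ inner elements, the problem can be solved in incremental time*
$$\big((n+1)(i+1)\big)^{q^2+q+1}\,\mathrm{poly}(L).$$
*This is incremental-polynomial for fixed $q$.*
2. *Without any restriction on intervals, it can be solved in incremental time $(n+i)^{O(\log n/\log\log n)}\,\mathrm{poly}(L)$ and in total time $N^{O(\log n/\log\log n)}$.*

*Proof.* In the first case, every projective interval has order at most $q$. Lemma 6 with $r=2$ gives $\mathrm{cov}(\mathcal F)\le q^2+q+1$, and Theorem 2 applies.

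For the second statement, we may assume $n\ge4$. Put
$$q=\lceil(\log n)^{1/3}\rceil,\qquad r=1+\lceil\log n/\log q\rceil .$$
Every atom of an interval $[F_1,F_2]$ has the form $\phi(F_1\cup\{x\})$, so an interval has at most $n$ atoms. A projective interval of order greater than $q$ and length $\rho$ has at least $q^{\rho-1}$ atoms, and so $\rho\le r$. Lemma 6 now gives
$$\mathrm{cov}(\mathcal F)\le\max(q^2+q+1,2r)=O(\log n/\log\log n),$$
and we apply Theorem 2 again. ∎

The first statement covers projective spaces over a fixed finite field and their direct products. It also covers subgroup lattices of finite abelian $p$-groups for fixed $p$. For instance, the projective space of $\mathbb F_2^d$ has Carathéodory number $d$ but cover number at most 7. With Section 3, we obtain a dichotomy.

**Corollary 1.** *Assume ETH, and let $Q$ be a set of prime powers. MCCEnum has an output-polynomial algorithm on projective spaces over the fields $\mathbb F_q$ with $q\in Q$ if and only if $Q$ is finite.*

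*Proof.* If $Q$ is finite, apply Theorem 5(1) with an upper bound on its members. If $Q$ is infinite, an algorithm running in time $O(N^a)$ contradicts Theorem 1(2) for any sufficiently large $q\in Q$ with $\varepsilon q/\log q\ge a$. ∎

The same method applies to the problem of Bernasconi et al. [2] over a fixed finite field. There the ambient space may be exponentially larger than the input, so we give the short argument separately.

**Proposition 2.** *Fix a prime power $q$. Given as a list a set $S\subseteq\mathbb F_q^d$ containing $0$, the maximal subspaces contained in $S$ can be enumerated in incremental-polynomial time.*

*Proof.* Let $\mathcal B$ be the family of the $i$ maximal subspaces found so far. If it is incomplete, let $W\subseteq S$ be a minimal subspace contained in no member of $\mathcal B$. If $\dim W\le2$, then $W$ is spanned by two vectors of $S$.

Otherwise, write $W=W_0\oplus\langle a,b\rangle$ with $a,b\in S$ independent. The $q+1$ hyperplanes $W_j$ of $W$ containing $W_0$ have union $W$, and each lies in some $B_j\in\mathcal B$. With $U=\bigcap_jB_j$, we get
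$$W\subseteq U+\langle a,b\rangle=\bigcup_j(U+W_j)\subseteq\bigcup_jB_j\subseteq S.$$

So it suffices to try $O(|S|^2(i+1)^{q+1})$ candidates, each with at most $q^2|S|$ vectors. Those contained in $S$ are extended greedily and compared with $\mathcal B$, as in Theorem 2. ∎

## 7 Conclusion

The table below summarizes the total running times for standard closure systems. The lower bounds assume ETH. The first two come from projective spaces, which are modular as well as biatomic and atomistic.

| Class | Bound in [18] | Upper bound here | Excluded under ETH |
|---|---|---|---|
| Biatomic atomistic | $N^{O(\log^3N)}$, if minimal generators are independent | $N^{O(\log n)}$ | $N^{o(\sqrt{\log N/\log\log N})}$ |
| Modular | $N^{O(\log^3N)}$, if atomistic | $N^{O(\log n/\log\log n)}$ | $N^{o(\sqrt{\log N/\log\log N})}$ |
| Modular, with at most $q+1$ inner elements in intervals of length two | $N^{O(\log^3N)}$, if atomistic | $N^{O(q^2)}$ | $O(N^{\varepsilon q/\log q})$, for large prime powers $q$ |

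The upper and lower exponents do not match in any row, and closing these gaps remains open. For general modular systems, a better estimate of the cover number cannot do it. Indeed, $\mathbb F_q^q$ is neither spanned by fewer than $q$ vectors nor a union of fewer than $q$ proper subspaces. By (C2) with $U=W_0$, its projective space has cover number at least $q=\Theta(\log n/\log\log n)$. We also do not know whether the bound $O(\log n/\log\log n)$ on the cover number extends to all biatomic atomistic closure systems.
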